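# A Second-Moment Proof of the Tracking Bound for Online Optimization with Noisy Gradient Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tripathi, Pasqualetti, and Raissi predict the minimizer of a cost whose hidden parameters follow unknown linear stochastic dynamics, and bound the expected tracking error on an event of high probability. We give a simpler proof of their bound. One scalar inequality, applied first to the instrumental-variable equations and then to the forecast recursion, reduces the analysis to a mean and a variance. No tail bound, mixing argument, or stability of the identified model is needed. The proof also removes the exceptional event, the logarithmic factor, and one of the four terms of the bound.

## I. Introduction

When the gradients of a time-varying cost stop arriving, its minimizer can be followed only by forecasting. The method of [1] reconstructs the parameters of the cost from windows of noisy gradients, fits their dynamics by instrumental variables (IV), and runs the fitted model forward. The main result of that paper, Theorem III.4, bounds the expected error of the predicted minimizer.

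Most of the work in its proof goes into excluding a nearly singular sample moment matrix and an unstable fitted model. Neither has to be excluded. The admissible parameters form a bounded set, so errors matter only up to a cap, and capped errors obey linear inequalities on every sample path.

**Related work.** The noiseless problem was treated in [2]. For the noisy problem, [1] combines a Bernstein inequality for mixing sequences with perturbation bounds for a matrix inverse, for matrix powers, and for the estimated operating point. The networked extension [3] invokes the Hanson–Wright inequality instead, and assumes both a minimum sample size and an identification error small enough to preserve stability. High-probability IV bounds for noisy state observations, also above a minimum sample size, appear in [4]. Kuang and Lin [5] obtain moment bounds by clipping the IV estimator, whereas we keep the estimator and cap its error.

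The algorithm, the separation of window noise from drift, and the treatment of the anchor error and the future noise come from [1]. Our scalar inequality is a capped form of the absorption step in the small-gain theorem [6]. The variance estimate uses two standard tools: the representation of a trajectory as a linear image of white noise (see [7]) and the quadratic case of the Gaussian Poincaré inequality [8], which we verify directly.

**Contributions.** First, we give a self-contained proof of [1, Theorem III.4] that uses only second moments. Second, we show that the bound holds for the unconditional expectation, with explicit constants and sampling error of order $N^{-1/2}$.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_{\min}$ for the least singular value. For a random vector or matrix, $\|Z\|_{L^2}:=(\mathbb E\|Z\|^2)^{1/2}$. Vertical stacking is written $[u;v]$, and $F^j$ is the $j$-th iterate of a map $F$.

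## II. Problem formulation

The setting is that of [1]. The cost is $f(x,\theta)=g(x)^\top\theta$, with $g:\mathbb R^n\to\mathbb R^p$ known. Its gradient in $x$ is $C(x)\theta$, where $C:=\partial g^\top/\partial x$. The parameter and the measurements satisfy

$$\theta(s+1)=F(\theta(s))+w_p(s),\qquad F(v):=\bar\theta+A(v-\bar\theta),\tag{1}$$

$$y(s)=C(x(s))\theta(s)+w_m(s),\qquad 0\le s<N.\tag{2}$$

Put $\vartheta(s):=\theta(s)-\bar\theta$. The vectors $w_p(s)\sim\mathcal N(0,Q)$, $w_m(s)\sim\mathcal N(0,R)$, and $\vartheta(0)\sim\mathcal N(0,\Sigma_\theta)$ are all independent, with $R\succ0$ and $\Sigma_\theta=A\Sigma_\theta A^\top+Q$. For $\mu>0$, let $\mathcal K_\mu:=\{\theta:\nabla_x^2f(x,\theta)\succeq\mu I\text{ for all }x\}$. The standing assumptions are the following.

- **(A1)** The function $g$ is $C^2$, $\bar\theta\in\mathcal K_\mu$, and $\Delta:=\operatorname{dist}(\bar\theta,\partial\mathcal K_\mu)>0$.
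- **(A2)** The matrix $A$ is invertible with spectral radius $\rho(A)<1$, and $(A,Q^{1/2})$ is controllable.
- **(A3)** The queries are deterministic, $\|C(x(s))\|\le M$, and for some $k_0\ge\lceil p/n\rceil$ and $\alpha_0>0$,
$$\sum_{j=0}^{k_0-1}C(x(s+j))^\top C(x(s+j))\succeq\alpha_0I,\qquad 0\le s\le N-k_0.$$

Fix $\bar\rho\in(\rho(A),1)$ and $C_A\ge1$ with $\|A^j\|\le C_A\bar\rho^{\,j}$ for all $j\ge0$. Set

$$B_\vartheta:=\sqrt{\operatorname{tr}\Sigma_\theta},\qquad S_H:=\sum_{j=0}^{H-1}\|A^j\|,\qquad \sigma_H^2:=\operatorname{tr}\sum_{j=0}^{H-1}A^jQ(A^j)^\top .$$

The operating region $\Theta\subseteq\mathcal K_\mu$ is the closed ball of radius $\Delta$ about $\bar\theta$. Since $0\notin\mathcal K_\mu$, we have $\Delta\le\|\bar\theta\|$.

**Definition 1 (Minimizer map).** For $v\in\Theta$, let $x^*(v)$ be the minimizer of $f(\cdot,v)$. For $v\notin\Theta$, let $x^*(v)$ be its value at the nearest point of $\Theta$. Put $L_*:=\mu^{-1}\sup_{v\in\Theta}\|C(x^*(v))\|$.

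If $v,v'\in\Theta$ have minimizers $x,x'$, strong convexity gives $\mu\|x-x'\|\le\|C(x)v'\|=\|C(x)(v'-v)\|$. The case $v=\bar\theta$ shows that the minimizers are bounded, so $L_*<\infty$. Projection onto $\Theta$ is nonexpansive and $\Theta$ has diameter $2\Delta$. Therefore

$$\|x^*(v)-x^*(v')\|\le L_*\min\{\|v-v'\|,\,2\Delta\}\qquad\text{for all }v,v'\in\mathbb R^p.\tag{3}$$

**Remark 1 (Meaning of the expected error).** In [1] the cost is defined for parameters in $\Theta$, and the Lipschitz bound on $\Theta$ is applied to both the true parameter and its forecast. Either can leave $\Theta$, and a minimizer may then fail to exist (Section IV-A). Definition 1 changes nothing when both lie in $\Theta$, and a reader may simply discard the other outcomes. Also, the expectation on an event $\mathcal E_\delta$ is read as $\mathbb E[\,\cdot\,\mathbf 1_{\mathcal E_\delta}]$, as made explicit in [3]. We bound the full expectation, which dominates every such restriction.

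## III. Analysis of the estimated dynamics and the predicted solution

We follow the three stages of the algorithm. The window length $k\ge k_0$ is fixed, and constants do not depend on $N$, $t$, or $\delta$.

### A. Reconstruction of the parameter from a window

For $0\le s\le N-k$, let $\bar y_s$ and $\bar C_s$ stack $y(s+j)$ and $C(x(s+j))$ over $0\le j<k$. With $\bar R:=I_k\otimes R$, the window estimate is

$$\tilde\theta(s):=K_s\bar y_s,\qquad K_s:=(\bar C_s^\top\bar R^{-1}\bar C_s)^{-1}\bar C_s^\top\bar R^{-1}.$$

By (A3), $\bar C_s^\top\bar R^{-1}\bar C_s\succeq\alpha_kI$, where $\alpha_k:=\lfloor k/k_0\rfloor\alpha_0/\lambda_{\max}(R)$. Since $K_s\bar C_s=I$,

$$\tilde\theta(s)=\theta(s)+\eta(s)+\beta(s),\tag{4}$$

where the noise $\eta(s)$ is $K_s$ applied to the stacked $w_m(s+j)$, and the drift $\beta(s)$ is $K_s$ applied to the stacked $C(x(s+j))(\theta(s+j)-\theta(s))$. Both are centered. Define

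$$\kappa:=\sqrt{k/(\alpha_k\lambda_{\min}(R))},\qquad C_1':=\kappa MB_\vartheta,\qquad C_2':=\kappa M,$$

$$b_k:=C_1'k\|A-I\|+C_2'\sqrt{k\operatorname{tr}Q}.$$

**Lemma III.1 (Window error).** We have $\|K_s\|\le\kappa/\sqrt k$, $\ \|\eta(s)\|_{L^2}\le\sqrt{p/\alpha_k}$, and $\|\beta(s)\|_{L^2}\le b_k$.

*Proof.* The first two bounds follow from $K_s\bar RK_s^\top=(\bar C_s^\top\bar R^{-1}\bar C_s)^{-1}\preceq I/\alpha_k$. For $j<k$, the increment

$$\theta(s+j)-\theta(s)=\sum_{i<j}(A-I)\vartheta(s+i)+\sum_{i<j}w_p(s+i)$$

has $L^2$ norm at most $k\|A-I\|B_\vartheta+\sqrt{k\operatorname{tr}Q}$. Multiplying by $\|K_s\|M\sqrt k\le\kappa M$ gives the third. ∎

### B. Identification of the affine dynamics

Let $m:=N-2k$, and let $\langle\cdot\rangle$ denote the average over $s=k,\dots,N-k-1$. With the instrument $z(s):=[\tilde\theta(s-k);1]$, the IV estimator is

$$[\hat A_N\ \ \hat c_N]:=\langle\tilde\theta(s+1)z(s)^\top\rangle\,\hat M_0^{-1},\qquad \hat M_0:=\langle[\tilde\theta(s);1]\,z(s)^\top\rangle.\tag{5}$$

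The identifiability hypothesis of [1] is $\|\Delta_0\|\le\nu_k/2$, where $\nu_k:=\sigma_{\min}(A^k\Sigma_\theta)$ is positive by (A2), and

$$\Delta_0:=\mathbb E\big\langle\vartheta(s)\beta(s-k)^\top+\beta(s)\vartheta(s-k)^\top+\beta(s)\beta(s-k)^\top\big\rangle .$$

In [1] this matrix is written at a single generic time. Averaging over $s$ only weakens the hypothesis.

We compare the fitted map $\hat F(v):=\hat A_Nv+\hat c_N$ with $F$. Their difference is affine, so there is a matrix $\Gamma$ with

$$\hat F(v)-F(v)=\Gamma\phi(v),\qquad\phi(v):=[v-\bar\theta;1].$$

The *capped identification error* is $\gamma:=\min\{\|\Gamma\|,1\}$, with $\gamma:=1$ if $\hat M_0$ is singular. The next inequality is the reason for capping. It does not require $c<1$.

**Lemma III.2 (Capped absorption).** If $u,a,c\ge0$ and $u\le a+cu$, then $\min\{u,D\}\le a+cD$ for every $D>0$.

*Proof.* This is immediate if $u\le D$. Otherwise, multiply the hypothesis by $D/u<1$. ∎

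Write $\phi_s:=\phi(\tilde\theta(s))$, and set

$$B:=1+B_\vartheta+\sqrt{p/\alpha_k}+b_k,\qquad \nu:=\min\{1,\nu_k/2\},\qquad\tau:=\kappa\big(MS_\infty B_\vartheta+\|R\|^{1/2}\big).$$

By (4) and Lemma III.1, $\|\phi_s\|_{L^2}\le B$.

**Lemma III.3 (Capped identification error).** If $\|\Delta_0\|\le\nu_k/2$ and $N>2k$, then

$$\|\gamma\|_{L^2}\le\varepsilon_N:=\frac{(2+\|A\|)B}{\nu}\left(2\tau\sqrt{\frac{p+1}{N-2k}}+b_k\right).$$

*Proof.* Let $\xi(s):=\tilde\theta(s+1)-F(\tilde\theta(s))$, and put

$$P_i:=\langle\phi_{s+i}\phi_{s-k}^\top\rangle\quad(i=0,1),\qquad W:=\langle\xi(s)\phi_{s-k}^\top\rangle=[I\ \ 0]P_1-[A\ \ 0]P_0 .$$

*(I) Pathwise bound.* The noises $\eta(s)$ and $\eta(s-k)$ are independent of each other and of the parameter process. Hence $\mathbb EP_0=\operatorname{diag}(A^k\Sigma_\theta+\Delta_0,\,1)$, and $\sigma_{\min}(\mathbb EP_0)\ge\nu$.

The residual $\tilde\theta(s+1)-\hat F(\tilde\theta(s))$ equals $\xi(s)-\Gamma\phi_s$, so (5) says that $\langle(\xi(s)-\Gamma\phi_s)z(s)^\top\rangle=0$. Since $\phi(v)=J[v;1]$ for a fixed invertible matrix $J$, this gives $\Gamma P_0=W$. Thus

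$$\nu\|\Gamma\|\le\|\Gamma\,\mathbb EP_0\|\le\|W\|+\|P_0-\mathbb EP_0\|\,\|\Gamma\|,$$

and Lemma III.2 with $D=1$ yields

$$\nu\gamma\le\|W\|+\|P_0-\mathbb EP_0\|.\tag{6}$$

If $\hat M_0$ is singular, so is $P_0=J\hat M_0J^\top$. Then $\|P_0-\mathbb EP_0\|\ge\nu$, and (6) still holds.

*(II) Mean.* By (1) and (4),

$$\xi(s)=\big[w_p(s)+\eta(s+1)-A\eta(s)\big]+\beta(s+1)-A\beta(s).$$

The bracket is centered and independent of $\phi_{s-k}$, which uses only measurements before time $s$. Cauchy–Schwarz gives

$$\|\mathbb EW\|\le(1+\|A\|)\,b_kB.\tag{7}$$

*(III) Variance.* Generate $\vartheta(0)$, the $w_p(s)$, and the $w_m(s)$ by applying $\Sigma_\theta^{1/2}$, $Q^{1/2}$, and $R^{1/2}$ to disjoint blocks of a standard Gaussian vector $\omega$. The first two matrices have norm at most $B_\vartheta$, and convolution with $(A^j)_{j\ge0}$ has $\ell^2$ gain at most $S_\infty$. So the stacked measurements are affine in $\omega$, with Lipschitz constant at most $\tau/\kappa$. Each measurement enters at most $k$ windows, and $\|K_s\|\le\kappa/\sqrt k$. Hence $\Phi:=[\phi_0;\dots;\phi_{N-k}]$ is affine and $\tau$-Lipschitz in $\omega$.

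An entry $q=\langle\phi_{s+i,a}\,\phi_{s-k,c}\rangle$ of $P_i$ therefore has the form $\omega^\top Z\omega+\ell^\top\omega+\text{const}$ with $Z$ symmetric. Diagonalizing $Z$ gives $\operatorname{Var}q=2\|Z\|_F^2+\|\ell\|^2$, while $\mathbb E\|\nabla_\omega q\|^2=4\|Z\|_F^2+\|\ell\|^2$. By the chain and product rules,

$$\operatorname{Var}q\le\mathbb E\|\nabla_\omega q\|^2\le\tau^2\,\mathbb E\|\nabla_\Phi q\|^2\le\frac{2\tau^2}{m}\,\mathbb E\big\langle\phi_{s+i,a}^2+\phi_{s-k,c}^2\big\rangle .$$

Summing over the coordinates $a,c\in\{1,\dots,p+1\}$ gives

$$\|P_i-\mathbb EP_i\|_{L^2}\le2\tau B\sqrt{(p+1)/m}.\tag{8}$$

The right side of (6) is at most $\|\mathbb EW\|+\|P_1-\mathbb EP_1\|+(1+\|A\|)\|P_0-\mathbb EP_0\|$. Now apply (7) and (8). ∎

### C. Predicting the optimal solution

For $t\ge N$, let $H:=t-(N-k)$. The forecast of [1] is $\hat{\bar\theta}_N+\hat A_N^H(\tilde\theta(N-k)-\hat{\bar\theta}_N)$, where $\hat{\bar\theta}_N:=(I-\hat A_N)^{-1}\hat c_N$. Since $\hat{\bar\theta}_N$ is the fixed point of $\hat F$, this forecast equals

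$$\hat\theta(t):=\hat F^H(\tilde\theta(N-k)),$$

which makes sense even when $I-\hat A_N$ is singular. If $\hat M_0$ is singular, $\hat\theta(t)$ may be given any value. The predicted and true minimizers are $\hat x^*(t):=x^*(\hat\theta(t))$ and $x^*(t):=x^*(\theta(t))$.

**Theorem III.4 (Tracking error).** Assume (A1)–(A3), $\|\Delta_0\|\le\nu_k/2$, and $N\ge2k+p+1$. For every $t\ge N$,

$$\mathbb E\|\hat x^*(t)-x^*(t)\|\le L_*\Big[(C_AB+2\Delta)S_H\,\varepsilon_N+\|A^H\|\big(\sqrt{p/\alpha_k}+b_k\big)+\sigma_H\Big].\tag{9}$$

Consequently, for every $\delta\in(0,1)$ and every event $\mathcal E$, including the sure event,

$$
\begin{aligned}
\mathbb E\big[\|\hat x^*(t)-x^*(t)\|\mathbf 1_{\mathcal E}\big]\le L_*\Big[&\big(C_4'H\bar\rho^{\,H-1}+C_3'\|I-A^H\|\big)\Big(\sqrt{\tfrac{\log(N/\delta)}{N}}+k\|A-I\|+\sqrt{k\operatorname{tr}Q}\Big)\\
&+\|A^H\|\Big(\sqrt{p/\alpha_k}+C_1'k\|A-I\|+C_2'\sqrt{k\operatorname{tr}Q}\Big)+\sigma_H\Big].
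\end{aligned}\tag{10}
$$

This is the bound of [1, Theorem III.4], and one may take $C_4'=0$ and

$$C_3'=\frac{C_A(C_AB+2\Delta)(2+\|A\|)B}{(1-\bar\rho)\,\nu}\max\Big\{2\tau\sqrt{(p+1)(2k+1)},\ C_1',\ C_2'\Big\}.$$

*Proof.* Let $u_j:=F^j(\tilde\theta(N-k))$ be the forecast made with the true dynamics. By (3),

$$\|\hat x^*(t)-x^*(t)\|\le L_*\Big[\underbrace{\min\{\|\hat\theta(t)-u_H\|,2\Delta\}}_{\text{(I)}}+\underbrace{\|u_H-\theta(t)\|}_{\text{(II)}}\Big].$$

*(I) Error of the fitted model.* Put $U:=C_A\|\phi_{N-k}\|$, so that $\|\phi(u_j)\|\le U$ for all $j$. We claim that on every sample path

$$\min\{\|\hat\theta(t)-u_H\|,2\Delta\}\le S_H\,\gamma\,(U+2\Delta).\tag{11}$$

If $\gamma=1$, this holds because $S_H\ge1$. Otherwise $\gamma=\|\Gamma\|$, and the differences $e_j:=\hat F^j(u_0)-u_j$ satisfy

$$e_0=0,\qquad e_{j+1}=Ae_j+\Gamma\phi(u_j+e_j).$$

Unrolling the recursion shows that $e:=\max_{j\le H}\|e_j\|$ obeys $e\le S_H\gamma(U+e)$. Lemma III.2 with $D=2\Delta$ gives (11). By Cauchy–Schwarz and Lemma III.3, term (I) has mean at most $(C_AB+2\Delta)S_H\varepsilon_N$.

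*(II) Anchor error and future noise.* By (1) and (4),

$$u_H-\theta(t)=A^H\big(\eta(N-k)+\beta(N-k)\big)-\sum_{j=0}^{H-1}A^jw_p(t-1-j).$$

The sum has $L^2$ norm $\sigma_H$, and Lemma III.1 bounds the first term. This proves (9).

To obtain (10), note that any eigenvalue $\zeta$ of $A$ satisfies $\|I-A^H\|\ge|1-\zeta^H|\ge1-\bar\rho^{\,H}$. Hence

$$S_H\le C_A\frac{1-\bar\rho^{\,H}}{1-\bar\rho}\le\frac{C_A}{1-\bar\rho}\,\|I-A^H\|.$$

Insert this into (9), together with $1/(N-2k)\le(2k+1)/N$ and $1\le\log(N/\delta)$, the latter because $N\ge4$. ∎

**Remark 2 (The uncapped parameter error).** The argument of [1] works where the fitted model is uniformly stable, and there the cap can be dropped. Suppose that on an event $\mathcal E$ we have $\|\Gamma\|\le C_0$ and $\|\hat A_N^j\|\le C_0\bar\rho^{\,j}$ for all $j$, with a constant $C_0\ge1$. Then $\|\Gamma\|\le C_0\gamma$ on $\mathcal E$. Writing the recursion as $e_{j+1}=\hat A_Ne_j+\Gamma\phi(u_j)$ gives

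$$\|e_H\|\le C_0^2\,\frac{1-\bar\rho^{\,H}}{1-\bar\rho}\,\gamma U.$$

So $\mathbb E[\|\hat\theta(t)-\theta(t)\|\mathbf 1_{\mathcal E}]$ is at most the bracket in (10), with $C_3'$ replaced by $C_0^2C_3'$.

## IV. Example and comparisons

### A. Scalar tracking (quadratic cost function)

Let $f(x,\theta)=\theta_1x^2/2-\theta_2x$, with $\mu=1$ and $\bar\theta=[1+\Delta;0]$. Take

$$x(s)=(-1)^s,\qquad k=k_0=2,\qquad A=aI,\qquad Q=(1-a^2)I,\qquad R=\sigma^2\le1,$$

where $0<a<1$. Then $\Sigma_\theta=I$, $\alpha_k=2/\sigma^2$, $\kappa=C_A=1$, $M=\sqrt2$, and $\nu_k=a^2$. Moreover $b_k=4(1-a)+\sqrt{8(1-a^2)}$. Since $\|\Delta_0\|\le2\sqrt2\,b_k+b_k^2$, all hypotheses hold for $a$ close to $1$.

The example shows why a convention such as that of Remark 1 is needed. For $t\ge N$, the conditional law of $\theta(t)$ given the data is a nondegenerate Gaussian. However large $\Delta$ is, $\theta_1(t)<0$ with positive conditional probability, and then the cost has no minimizer. Using the stationary point $\theta_2(t)/\theta_1(t)$ does not help, because its conditional absolute mean is infinite. No identification event removes this problem.

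It also shows that (9) says more than the trivial bound $2L_*\Delta$ from (3). As $N\to\infty$, the right side of (9) tends to a quantity of order $\sigma+H\sqrt{1-a}$, with a constant depending only on $\Delta$. At a fixed horizon, this is arbitrarily small when the drift is slow and the gradients are accurate.

### B. Comparison of the proofs

| Step | Proof in [1] | Present proof |
|---|---|---|
| Sample moments | Geometric mixing and a Bernstein inequality | Variance of a quadratic polynomial, (8) |
| IV equations | Schur complement and expansion of the sample inverse | Lemma III.2 with $D=1$ |
| Forecast | Stability of $\hat A_N$ and perturbation of its powers | Lemma III.2 with $D=2\Delta$ |
| Operating point | Perturbation of $(I-\hat A_N)^{-1}\hat c_N$ | Not needed |

The expansion of the inverse and the stability step in [1] call for $N$ to be large. The stability step also calls for a small bias, because the identification bound does not vanish as $N$ grows. Conditions of both kinds appear as hypotheses in [3]. Inequalities (6) and (11) hold on every sample path, so the present proof covers the whole stated range $N\ge2k+p+1$ without them. The tail estimate [1, Lemma III.3] is neither used nor reproved.

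## V. Conclusion

The tracking bound of [1] follows from the second moments of the window errors and the sample moments, together with two applications of a scalar inequality. The resulting estimate (9) holds without an exceptional event, and it accounts for the errors in the dynamics and in the operating point through the single gain $S_H$.
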